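# Seeds Are Necessary: The Exact Cost of Unbiased and Robust LLM Watermarking with Adaptive Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased watermarks for large language models (LLMs) usually take their randomness from a keyed hash of a seed that the detector recomputes from the text. The seed must be new, or the outputs become biased. It must also survive editing, or the message is lost. We prove that no watermark built on an ideal keyed hash avoids this conflict, and we determine its exact price.

Suppose a watermark is unbiased across $Q$ responses of length $Q^{o(1)}$, and its detector reads $T$ hash bits, choosing each query after seeing the earlier answers. For **every language model and every attack**, we extract from it a keyless seed that takes no value with probability above $1/Q$, yet can be guessed from the attacked text in about $T$ tries with probability $Q^{-o(1)}$. Conversely, such a seed gives a watermark on $Q^{o(1)}$ passages. For memoryless hosts and attacks, the optimal cost is $T=Q^{1-s+o(1)}$, where $s$ is the strong data-processing constant. For uniform binary text under random deletions, substitutions and insertions, the same formula holds with $s=(1-p_{\rm del})(1-2p_{\rm sub})^2(1-p_{\rm ins})$. The main tool is a new stability inequality for adaptive decision trees.

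## 1 Introduction

Inference-time watermarks couple the sampled text with a secret hash function (Kirchenbauer et al., 2023; Dathathri et al., 2024). UniCoMark (Anonymous, 2027) is a recent multi-bit example. It hashes a short prefix into a seed, masks codeword bits using that seed, and matches tokens to the masked bits by optimal transport. Its goal is to be effective, robust and unbiased at once.

The last two guarantees both rest on the seed. Unbiasedness is an average over a fresh seed, while the recovery bound draws its evidence from tokens whose seeds survive. Short prefixes survive edits but recur across responses, and long prefixes do the opposite. Kuditipudi et al. (2024) asked whether such tension between detection cost, robustness and distortion is fundamental. Garg et al. (2025) showed that, with an ideal hash, some polynomial cost is unavoidable for uniform bits under bit flips. Two questions remain. What is the cost? And must a watermark have a reproducible seed at all?

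We answer both for responses of length $Q^{o(1)}$. The main obstacle is adaptivity. A detector may follow pointers through the hash table, and the sampler may choose a text for which those pointers behave atypically. Our key insight is that the sampler can influence the detector only if many runs, on independently attacked copies of one text, have a chance of reading a common table entry *even when the text is unwatermarked*. The address of that entry is a seed.

**Table 1: Comparison with prior work.**

| Work | Host and attack | Sampler | Conclusion |
|---|---|---|---|
| Anonymous (2027) | Independent label noise | UniCoMark | Accuracy of one scheme |
| Garg et al. (2025) | Uniform bits, bit flips | Stateless, query-bounded | Some polynomial cost |
| Theorem 2 | Arbitrary | Arbitrary | Equivalence with seed lists |
| Theorem 3 | Memoryless, or binary with mixed edits | Arbitrary | Exact exponent |

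**Contributions.**

1. We show that a change of input distribution with bounded divergence barely affects a randomized decision tree whose runs rarely share a query (Theorem 1).
2. We show that list-decodable seeds are necessary and sufficient for robust unbiased watermarking, for every host and attack (Theorem 2).
3. We find the exact detection exponent over all adaptive detectors, including under insertions and deletions (Theorem 3).

## 2 Background

**Host and attack.** The host is a distribution $P$ on responses in $\mathcal V^L$. It may be any LLM, averaged over random prompts. An attack is a channel $W$ that turns a response $X$ into a text $Y$ without seeing the key. It may be a paraphraser. Entropies and divergences are in nats.

**Multi-bit watermarking.** We model the keyed hash as a uniformly random table $F$ of bits, indexed by an arbitrarily large finite set $\Omega$ of *cells*. The sampler receives $F$ and messages $m_1,\dots,m_Q\in\{0,1\}^r$, and outputs $X_1,\dots,X_Q$. It may use private coins, keep state and read the whole table.

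The detector receives one attacked response, without its index. It adaptively reads at most $T\ge1$ cells and outputs a message. We call $T$ the *cost*, and all other computation is free. *Message accuracy* is the probability of exact recovery, averaged over the responses and minimized over message sequences. The *advantage* is the message accuracy minus $2^{-r}$.

**Unbiased watermarking.** A scheme is *$Q$-unbiased* if, for every message sequence, $(X_1,\dots,X_Q)$ has law $P^{\otimes Q}$ after averaging over $F$. This is the multi-response form of unbiasedness (Dathathri et al., 2024).

**Seed lists.** A *$(Q,\ell,\gamma)$ seed list* for $(P,W)$ consists of two keyless randomized maps with independent coins, a seed $S(X)$ and a list $\mathcal L(Y)$, such that

$$\max_j\Pr[S(X)=j]\le 1/Q,\qquad \mathbb E|\mathcal L(Y)|\le\ell,\qquad \Pr[S(X)\in\mathcal L(Y)]\ge\gamma .$$

**Two explicit settings.** Let $R$ be a finite joint law with input marginal $R_1$ and channel $W_R$. Its strong data-processing constant is

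$$s(R)=\sup_{R'\ne R_1}\frac{\mathrm{KL}(R'W_R\,\|\,R_1W_R)}{\mathrm{KL}(R'\,\|\,R_1)} .$$

We evaluate the cost in two settings.

- **(M) Memoryless.** The pairs of original and attacked tokens are i.i.d. from a fixed $R$, and $s:=s(R)>0$.
- **(E) Mixed edits.** The host is uniform on $\{\pm1\}^L$. The attack keeps a uniformly random subsequence of length $L_1=\lceil(1-p_{\rm del})L\rceil$ and flips each kept bit independently with probability $p_{\rm sub}$. It places the result, in order, on a uniformly random subset of $L_2=\lceil L_1/(1-p_{\rm ins})\rceil$ positions and fills the rest with fair bits. We fix $p_{\rm del}<1$, $p_{\rm sub}<1/2$ and $p_{\rm ins}\le1/2$, and put $s:=(1-p_{\rm del})(1-2p_{\rm sub})^2(1-p_{\rm ins})$.

## 3 ListMark

### 3.1 Overview

We first describe a scheme, ListMark, that attains the optimal cost in (M) and (E). It keeps UniCoMark's masked linear code, transport sampler and additive Hamming metric. Its seed is a lossy description of an unwatermarked header, and the detector tries a list of candidates for it. Fix a small slack $\delta>0$.

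### 3.2 Embedding and Extraction

**Features.** The response is divided into $n$ blocks. The sampler computes a feature $\xi_b$ of block $b$, and the detector computes a feature $\zeta_b$.

In (M), $n=L$ and the features are the tokens. In (E), there are $n=\lfloor L^{1/3}\rfloor$ blocks of length $\lfloor L/n\rfloor$, and leftover tokens are unwatermarked. The detector cuts the attacked text at proportionally rescaled positions. Each feature is a block sum, divided by the square root of the block length and rounded by a fixed finite quantizer. By Lemma 4, these pairs behave like i.i.d. samples from a fixed law $R$ with $s(R)\ge s-\delta$.

**Seeds.** Fact 2 in Appendix C gives an integer $d$ and a map $\psi$ such that, under $R^{\otimes d}$,

$$h:=H(\psi(\xi^d))>0,\qquad H(\psi(\xi^d)\mid\zeta^d)\le(1-s+2\delta)h. \tag{1}$$

The header consists of the first $n_0=\lceil(1+\delta)\ln Q/h\rceil$ groups of $d$ blocks, sampled from the host. The seed $S$ is the string of their $\psi$-values. The other $n'=n-dn_0$ blocks form the body.

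**Message labels.** Let $G$ be a public binary $r\times n'$ matrix. The label vector is $mG\oplus F(S,\cdot)$, where $F(S,\cdot)$ denotes $n'$ cells reserved for $S$. If an earlier response had the same seed, the sampler uses private uniform labels instead.

**Extraction.** The detector lists all seed strings whose joint empirical law with its header features is within a small tolerance of the law of $(\psi(\xi^d),\zeta^d)$. It guesses the labels $z\in\{0,1\}^{n'}$ as described next. It then minimizes $d_H(z,\,m'G\oplus F(j,\cdot))$ over listed seeds $j$ and messages $m'$.

### 3.3 Unbiased Sampling

We couple each body block with a uniform label, and sample the block conditionally on its label.

In (E), the label is the sign of the block sum, with ties broken by a coin. The guess is the sign of the attacked block sum.

In (M), choose a set $E$ of output tokens for which $W_R(E\mid x)$ is nonconstant on the host's support. The guess is $\mathbf 1\{Y_b\in E\}$. Use the coupling that minimizes the probability $p$ of a wrong guess. We have $p<1/2$: assigning label 1 with probability $\frac12+\frac12\big(W_R(E\mid x)-\Pr[Y_b\in E]\big)$ already gives a uniform label positively correlated with the guess.

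The headers are independent of $F$, and no mask is used twice. Given all headers, all labels are therefore independent and uniform. Hence ListMark is exactly $Q$-unbiased for every $G$.

## 4 Message Accuracy Analysis

### 4.1 Adaptive Detectors and Shared Cells

A *test* is a randomized decision tree that reads cells of $F$ and then accepts or rejects. Its *$k$-fold collision probability* $v_k$ is the probability that $k$ runs, with independent coins and the same uniform table, all read some common cell.

**Theorem 1 (Stability of adaptive tests).** *Consider a test that reads at most $T$ cells. Let $k\ge2$ be an integer, $\Lambda\ge1$, $0<\eta<1$ and $\Gamma=1+\ln(T/\eta)$. Suppose that $u\in(0,1/e]$ satisfies*

$$4(k-1)\,\Gamma\Lambda\,u\ln(1/u)\le\eta^2\qquad\text{and}\qquad v_k\le\eta u^{k-1}. \tag{2}$$

*If $\mathrm{KL}(\mu\|\mathrm{unif})\le\Lambda$, then the acceptance probabilities under $F\sim\mu$ and under uniform $F$ differ by at most $4\eta$.*

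The depth enters (2) only through $\ln T$. Also, collisions need to be rare only under the *uniform* table. This is essential, because the sampler is free to seek out tables on which the runs collide.

### 4.2 Recovery Bound under Textual Attacks

**Theorem 2 (Seeds are necessary and sufficient).** *There is an absolute constant $C$ such that the following hold for all $P$, $W$ and $Q\ge3$.*

*(a) If a $Q$-unbiased watermark has cost $T$ and advantage $\varepsilon>0$, then $(P,W)$ has a $(Q,\ell,\gamma)$ seed list with*

$$\ell=\frac{CT\ln Q}{\varepsilon^2},\qquad \gamma=e^{-C\sqrt{\kappa\ln Q}},\qquad\text{where }\ \kappa=\ln\frac{(3+H(P))\ln Q}{\varepsilon}.$$

*(b) Suppose $(P,W)$ has a $(Q,\ell,\gamma)$ seed list with $1\le\ell\le\gamma Q/8$. Then, for some $N\le C\gamma^{-2}\ln Q$, the pair $(P^{\otimes N},W^{\otimes N})$ has a $Q$-unbiased one-bit watermark with accuracy at least $0.9$ and cost at most $C\ell N(L\ln|\mathcal V|+\ln Q)$.*

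If $L\ln|\mathcal V|$ and $1/\varepsilon$ are $Q^{o(1)}$, every loss in (a) followed by (b) is a factor $Q^{o(1)}$. So when responses may consist of $Q^{o(1)}$ independent passages, the best cost exponent equals the best exponent of a seed list with $\gamma=Q^{-o(1)}$, whenever either is below 1.

**Theorem 3 (Exact detection exponent).** *In setting (M) or (E), let $Q\to\infty$ with $(\ln Q)^4\le L\le Q^{o(1)}$.*

*(a) Every $Q$-unbiased watermark with advantage at least $Q^{-o(1)}$ has cost $T\ge Q^{1-s-o(1)}$.*

*(b) ListMark has message accuracy $1-o(1)$ at cost $Q^{1-s+o(1)}$. It carries $\Omega(L)$ bits in (M) and $\Omega(L^{1/3})$ bits in (E).*

The three theorems are proved in Appendices A, B and C.

### 4.3 Effectiveness and Robustness from Theorems 2 and 3

The threshold is sharp. Below exponent $1-s$, not even one bit can be recovered with constant advantage. Above it, a long message is recovered with probability tending to one. For example, rates of 5% for each edit type in (E) give exponent about $0.269$. For payloads of $o(\ln Q)$ bits, ListMark's detector also runs in time $Q^{1-s+o(1)}$.

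**Remark.** The proof of Theorem 2(a) also covers zero-bit detection, with $\varepsilon$ equal to the true-positive rate minus the false-positive rate. It covers approximate unbiasedness too. If the responses are jointly within total variation $\varepsilon/2$ of $P^{\otimes Q}$, a maximal coupling makes them exact and retains advantage $\varepsilon/2$.

**Limitations.** The results concern statistical unbiasedness with an ideal hash. They do not constrain pseudorandom codes based on structured hardness assumptions (Christ & Gunn, 2024). We do not determine the exponent when $L$ is a fixed power of $Q$. ListMark is tuned to the host and the attack, and its guarantees are asymptotic.

## 5 Related Work

**Unbiased and multi-bit watermarking.** Christ et al. (2024) seed a watermark with an unwatermarked prefix, and Dathathri et al. (2024) skip repeated seeds. ListMark borrows both ideas. Its block sums resemble the majority code of Christ & Gunn (2024). Gilani et al. (2026) characterize payload capacity when the two sides already share synchronized randomness. We study the cost of locating that randomness.

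**Ideal-hash lower bounds.** The closest work is Garg et al. (2025). From it we take the plan of exposing frequently read cells by running the detector on unwatermarked text, and then applying hypercontractivity. By our calculation, their Lemma 3 gives exponent about $(1-s)/(5+3s)$ for bit flips, and it charges the sampler's queries as well. Presampling (Unruh, 2007; Coretti et al., 2018) handles unbounded samplers, but it fixes about $\Lambda T$ cells and so loses a power of $T$.

**Decision trees.** Gavinsky et al. (2015) prove concentration for functions with fixed read sets. Beck et al. (2012) treat adaptive trees with polynomial dependence on depth. Our Lemma 1 is a weighted form of known level-one inequalities (O'Donnell & Servedio, 2007; Schramm & Steif, 2010; Tal, 2020). Theorem 1 combines it with gradual revelation of the input, in the spirit of Eldan & Gross (2022), and a dynamic version of the deletion method of Janson & Ruciński (2004).

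**Common randomness.** The quantity $1-s$ is known as the communication needed per bit of common randomness (Ahlswede & Csiszár, 1998; Guruswami & Radhakrishnan, 2016). For bit flips it is also the near-linear-space exponent of hashing-based near-neighbor search (Andoni et al., 2017). Our seed construction is the standard one from the common-randomness literature. Nair & Wang (2016) studied the hypercontractivity of the erasure channel, a limiting case of which we reprove.

## 6 Conclusion

Every robust watermark that uses an ideal hash to stay unbiased over many short responses contains a list-decodable seed. Adaptive detection, sampler state and lookahead cannot improve on the best seed-list exponent. For memoryless attacks and for mixed edits on binary text, that exponent is $1-s$.

## A Stability of Adaptive Tests

In this appendix cells take values $\pm1$. We assume without loss of generality that a test reads no cell twice.

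### A.1 A level-one bound

**Lemma 1.** *Run a test on a uniform table. Let $D$ be its read set, $f\in\{0,1\}$ its output and $a=\mathbb Ef$. For all real $b_j$ and all $\lambda>0$,*

$$\Big|\sum_jb_j\,\mathbb E[fF_j]\Big|\le\frac{a\ln(1/a)}{\lambda}+\frac\lambda2\sum_jb_j^2\,\Pr[f=1,\ j\in D].$$

*Proof.* Assume $a>0$. Unread cells are uniform given the run, so $\mathbb E[fF_j]=\mathbb E[fF_j\mathbf 1\{j\in D\}]$. Put

$$\Phi=\sum_{j\in D}\big(\lambda b_jF_j-\lambda^2b_j^2/2\big).$$

Each newly read cell is a fair sign and $\cosh t\le e^{t^2/2}$, so $\mathbb Ee^\Phi\le1$. Jensen's inequality gives $\mathbb E[\Phi\mid f=1]\le\ln(1/a)$. Multiply by $a/\lambda$ and rearrange. Then repeat with $-b$. □

### A.2 Proof of Theorem 1

Let $A_0$ be the acceptance probability under the uniform table. Exchanging acceptance and rejection does not change $v_k$, so it suffices to show that $\Pr_\mu[\text{accept}]\ge A_0-4\eta$.

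**Two potentials.** Let $\rho$ be a partial assignment of the table, and let $K$ be a set of *banned* cells. For runs on one uniformly random completion of $\rho$, define

$$A(\rho,K)=\Pr[\text{one run accepts and reads no cell of }K],$$

$$V(\rho,K)=\Pr[k\text{ runs read a common cell, and none reads a cell of }K].$$

Let $A_j$ and $V_j$ be the amounts by which $A$ and $V$ decrease if $j$ is added to $K$. Each is the probability that the corresponding event occurs and some run reads $j$.

The event counted by $V_j$ occurs whenever all $k$ runs read $j$ and avoid $K$. The runs are independent given the completion, so Jensen's inequality gives

$$A_j^k\le V_j. \tag{3}$$

**The process.** Draw $F\sim\mu$ and, independently, a uniformly random order of the cells. Put $V_*=u^{k-1}$ and $t_0=\lfloor\eta|\Omega|/T\rfloor$. Start with $\rho$ and $K$ empty, and repeat the following steps.

1. If $V>V_*$, stop and declare failure.
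2. While some cell has $V_j>u^k$, ban the first such cell in a fixed ordering of $\Omega$.
3. If only $t_0$ cells are unrevealed, stop. Otherwise add the next cell in the random order, with its value in $F$, to $\rho$.

**Bans.** A ban lowers $V$ by $V_j>u^k$. By (3), it lowers $A$ by at most $V_j^{1/k}\le V_j/V_*$. Let $\Delta$ be the total decrease of $V$ caused by bans. Their total effect on $A$ is then at most $\Delta/V_*$.

**Revelations.** Before each revelation we have $V\le V_*\le1/e$, and every cell has $V_j\le u^k$ and $A_j\le u$. Suppose that $t$ cells are unrevealed. For each of them let $b_j=\mathbb E_\mu[F_j\mid\rho]$, and put $e_t=\frac1{2t}\sum_jb_j^2$.

The next cell is uniform among these $t$. Pinsker's inequality and the chain rule for divergence give the first bound below, and the choice of $t_0$ gives the second:

$$\mathbb E\sum_te_t\le\Lambda,\qquad\sum_{t=t_0+1}^{|\Omega|}\frac1t\le\Gamma. \tag{4}$$

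The event defining $V$ is decided by a single test $f$ on the unrevealed cells, which performs all $k$ runs. Revealing the value $x$ in cell $j$ changes $V$ by $x\,\mathbb E[fF'_j]$, where $F'$ is the uniform completion. By Lemma 1, the conditional expected change of $V$ is

$$\frac1t\sum_jb_j\,\mathbb E[fF'_j]\le\frac{V_*\ln(1/V_*)}{t\lambda}+\lambda u^ke_t .$$

Sum using (4), and optimize the constant $\lambda$. By (2), the total expected change of $V$ from revelations is at most

$$2\sqrt{\Gamma\Lambda u^kV_*\ln(1/V_*)}=2V_*\sqrt{(k-1)\Gamma\Lambda u\ln(1/u)}\le\eta V_* .$$

The same argument applies to $A$, using $A\ln(1/A)\le1/e$ and $A_j\le u$. Its total expected change from revelations is at least $-2\sqrt{\Gamma\Lambda u/e}\ge-\eta$.

**Accounting.** Initially $V=v_k\le\eta V_*$, so $\mathbb EV_{\rm end}+\mathbb E\Delta\le2\eta V_*$. Failure implies $V_{\rm end}>V_*$. Hence

$$\Pr[\text{failure}]+\mathbb E\Delta/V_*\le2\eta,$$

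and therefore

$$\mathbb E[A_{\rm end}\mathbf 1\{\text{no failure}\}]\ge A_0-\eta-\mathbb E\Delta/V_*-\Pr[\text{failure}]\ge A_0-3\eta .$$

Let $\rho^*$ be the restriction of $F$ to all but the last $t_0$ cells in the random order. Without failure, $A_{\rm end}\le A(\rho^*,\emptyset)$. Thus $\mathbb EA(\rho^*,\emptyset)\ge A_0-3\eta$.

Finally, $\mathbb EA(\rho^*,\emptyset)$ is the acceptance probability after $t_0$ random cells of $F$ are resampled. A run on $F$ reads one of those cells with probability at most $Tt_0/|\Omega|\le\eta$. So $\Pr_\mu[\text{accept}]\ge A_0-4\eta$. □

## B Proof of Theorem 2

### B.1 From a watermark to a seed list

Put $\eta=\varepsilon/10$. A seed drawn uniformly from $[Q]$ gives both a $(Q,Q,1)$ and a $(Q,1,1/Q)$ seed list. We may therefore assume $T\le\eta^2Q$ and $\kappa\le\ln Q$. Set

$$\Lambda=\frac{1+H(P)}\eta,\qquad k=1+\Big\lceil\sqrt{\ln Q/\kappa}\Big\rceil,\qquad u=e^{-C_0\kappa},\qquad v=\tfrac12\eta^2u^{k-1}.$$

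Here $\kappa\ge1$, and each of $k,\Gamma,\Lambda,1/\eta$ is $e^{O(\kappa)}$. So the first condition in (2) holds for a large absolute constant $C_0$.

A *null run* applies the detector to an attacked host text drawn independently of $F$. Some message $m$ is output by a null run with probability at most $2^{-r}$. Embed this $m$ in all $Q$ responses, and let $X$ be a uniformly chosen response. Say that the detector accepts when it outputs $m$. Its acceptance probability on the attacked $X$ exceeds that of a null run by at least $\varepsilon$.

**Step 1: expose frequently read cells.** Perform $M=\lfloor\eta^2Q/T\rfloor\ge1$ independent null runs on $F$. Let $Z$ record their inputs, coins and answers. Call a cell *free* if none of them read it. Given $Z$, the free cells are uniform.

The responses are mutually independent, and they are independent of the null inputs and coins. Hence

$$\sum_iI(X_i;Z)\le I(X_1,\dots,X_Q;Z)\le MT\ln2\le\eta^2Q .$$

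By convexity and Pinsker's inequality, the law of $(X,Z)$ is within total variation $\eta$ of the product of its marginals.

**Step 2: runs must collide on unwatermarked text.** For each $(x,z)$, consider the following test on the free cells. It attacks $x$ and runs the detector, answering non-free queries from $z$. Let $v_k(x,z)$ be its collision probability. We claim that

$$\mathbb E\,v_k(X,Z)>2v\quad\text{when $X$ and $Z$ are independent.} \tag{5}$$

Suppose not. By Markov's inequality and Step 1, the event $v_k(X,Z)>\eta u^{k-1}$ has probability at most $2\eta$ under the true joint law.

Let $\mu_{x,z}$ be the true conditional law of the free cells. Its expected divergence from uniform is $I(X;F\mid Z)\le H(P)$, so that divergence exceeds $\Lambda$ with probability at most $\eta$.

Outside these two events, Theorem 1 applies. Replacing $\mu_{x,z}$ by the uniform law therefore changes the overall acceptance probability by at most $3\eta+4\eta$. Making $X$ independent of $Z$ changes it by at most another $\eta$, and turns the experiment into a null run. This gives $\varepsilon\le8\eta$, a contradiction.

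**Step 3: the common cell is rarely read.** From now on, $X\sim P$ is independent of $(F,Z)$. Let $\nu_j(F)$ be the probability that a null run on the fixed table $F$ reads $j$. Call $j$ *light* if

$$\nu_j(F)\le\theta:=\frac{\ln(T/v)}{M}.$$

Given $F$, a non-light cell is free with probability at most $e^{-\theta M}=v/T$. So the first of the $k$ runs reads a free non-light cell with probability at most $v$. By (5), the $k$ runs share a light cell with probability at least $v$.

Let $w_j(x,F)$ be the probability that a run on an attacked copy of $x$ reads $j$. Let $w(x,F)$ be its maximum over light cells, or zero if there are none. Since $\sum_jw_j\le T$, the conditional probability of sharing a light cell is at most $Tw^{k-1}$.

Put $w_0=(v/2T)^{1/(k-1)}$. Then $v\le\Pr[w\ge w_0]+v/2$, and so

$$\mathbb E\,w(X,F)\ge vw_0/2=e^{-O(\sqrt{\kappa\ln Q})}.$$

Fix a table $F$ for which the expectation over $X$ is at least this large, and make it public.

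**Step 4: the seed.** Let $J(x)$ be a light cell attaining $w(x,F)$, and put $n_j=\lceil Q\Pr[J(X)=j]\rceil$. The seed is $(J,t)$, with $t$ uniform in $[n_J]$. Each value has probability at most $1/Q$.

To form the list, run the detector on $Y$, and include every $(j,t)$ such that $j$ is a light cell that it reads and $t\le n_j$. The list contains the seed with probability $\mathbb E_X\,w(X,F)$. Its expected size is

$$\sum_{j\text{ light}}\nu_jn_j\le T+\theta Q=O(T\varepsilon^{-2}\ln Q).\qquad\square$$

### B.2 From a seed list to a watermark

A response has $a=\lceil15/\gamma\rceil$ sections. Each section contains one unwatermarked header passage and $n=\lceil C_1\gamma^{-1}\ln Q\rceil$ body passages. Put $b=\lceil\log_2(8|\mathcal V|^L/\gamma)\rceil$.

**Sampling.** Suppose that section $i$ has seed $j$ and that the message is $m$. For body passage $t$, the $b$ cells $F(i,j,m,t,\cdot)$ specify a dyadic subinterval of $[0,1)$. The sampler draws a private uniform point in that interval and outputs its $P$-quantile. If an earlier response used seed $j$ in section $i$, it samples the body privately instead. No cell is used twice, so the scheme is exactly unbiased.

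**Detection.** The detector forms the lists of the attacked headers, and gives up if their total size exceeds $100a\ell$. This has probability at most $0.01$.

For each listed pair $(i,j)$ and each bit $m'$, it reads the corresponding intervals and computes the quantiles $\tilde X_t$ of their left endpoints. Using fresh coins, it counts the passages with $S(\tilde X_t)\in\mathcal L(Y_t)$. It outputs the bit of any candidate with count at least $\gamma n/2$. The cost is at most $200a\ell nb$, which gives the stated bound because $\gamma\ge8/Q$.

**Accuracy.** A given seed is unused with probability at least $(1-1/Q)^{Q-1}\ge1/e$. So each section independently has an unused, listed seed with probability at least $\gamma/e$. Some section has one with probability at least $0.99$.

Rounding to the left endpoint changes the quantile with probability at most $\gamma/8$. In such a section, each trial for the true candidate therefore succeeds with probability at least $7\gamma/8$.

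For a candidate with $m'\ne m$, the cells are independent of this response. Each trial then succeeds with probability at most $\ell/Q+\gamma/8\le\gamma/4$. The trials of any one candidate are independent, and there are $O(Q)$ candidates. For large $C_1$, Chernoff and union bounds make the remaining error at most $0.01$. □

## C Proof of Theorem 3

We use two published facts about a finite joint law $R$ of a pair $(\xi,\zeta)$.

**Fact 1** (Ahlswede & Gács, 1976). Let $s'>s(R)$. For all sufficiently large $\alpha$, all $n$ and all $g\ge0$,

$$\|\mathbb E[g(\zeta^n)\mid\xi^n]\|_\alpha\le\|g(\zeta^n)\|_{s'\alpha}\quad\text{under }R^{\otimes n}.$$

Moreover, $s(R)$ is at least the squared maximal correlation of $\xi$ and $\zeta$. For a uniform bit flipped with probability $p$, it equals $(1-2p)^2$.

**Fact 2** (Anantharam et al., 2013; Wyner, 1975; Ahlswede & Körner, 1975). The constant $s(R)$ is the supremum of $I(U;\zeta)/I(U;\xi)$ over finite Markov chains $U-\xi-\zeta$. For each such $U$ and each $\delta'>0$, there are $d$ and a map $\psi$ with

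$$H(\psi(\xi^d))\le d\,(I(U;\xi)+\delta'),\qquad I(\psi(\xi^d);\zeta^d)\ge d\,(I(U;\zeta)-\delta').$$

Taking $U$ nearly optimal and $\delta'$ small gives (1).

### C.1 Lower bound

**Lemma 2.** *Suppose that $1\le\beta\le\alpha$ and that $\|\mathbb E[g(Y)\mid X]\|_\alpha\le4\|g(Y)\|_\beta$ for all $g\ge0$. Then every $(Q,\ell,\gamma)$ seed list has $\ell\ge(\gamma/4)^\beta Q^{1-\beta/\alpha}$.*

*Proof.* Let $q_j=\Pr[S=j]\le1/Q$ and $\nu_j=\Pr[j\in\mathcal L]$. The functions $\Pr[S=j\mid X]$ and $\Pr[j\in\mathcal L\mid Y]$ take values in $[0,1]$. Hölder's inequality and the hypothesis give

$$\gamma\le4\sum_jq_j^{1-1/\alpha}\nu_j^{1/\beta}\le4Q^{1/\alpha-1/\beta}\sum_jq_j^{1-1/\beta}\nu_j^{1/\beta}\le4Q^{1/\alpha-1/\beta}\ell^{1/\beta}.\qquad\square$$

**Lemma 3.** *In (E), for every $s'\in(s,1)$ there is a constant $\alpha$ such that the hypothesis of Lemma 2 holds with $\beta=s'\alpha$ for all large $L$.*

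*Proof.* We first treat a single erasure. Let $B$ be a fair sign, and let $B^\circ$ equal $B$ with probability $c$ and $0$ otherwise. The channel $B\to B^\circ$ multiplies divergence by exactly $c$, so its constant is $c$.

The reverse channel $B^\circ\to B$ has constant at most $c$ when $c\ge1/2$. To see this, put $a=1/c\in[1,2]$. Concavity of $x^{a-1}$ and integration give $(1+z)^a-(1-z)^a\le2az$ on $[0,1]$. With $z=\tanh t$ and $t\ge0$, this reads $\sinh(at)\le a\cosh^{a-1}t\,\sinh t$. Integrating again gives

$$1-c+c\cosh(at)\le\cosh^at\qquad\text{for all real }t.$$

Consider any law for $B^\circ$, with mean $\bar b$. By the variational formula for divergence, its divergence from the original law is at least $a\sup_t(t\bar b-\ln\cosh t)$. The supremum is the divergence from uniform of the induced law of $B$. This proves the claim.

*Deletion.* Take $c$ slightly above $1-p_{\rm del}$, and let $X^\circ$ be $X$ with independent erasures. For $g\ge0$ on $\{\pm1\}^{L_1}$, let $\tilde g(X^\circ)$ be the average of $g$ over all length-$L_1$ subsequences of the unerased symbols. Set it to zero if there are too few symbols.

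Jensen's inequality gives $\|\tilde g\|_\beta\le\|g\|_\beta$ for every $\beta\ge1$. For large $L$, enough symbols remain with probability at least $1/2$. Hence the string $X'$ after deletion satisfies

$$\mathbb E[g(X')\mid X]\le2\,\mathbb E[\tilde g(X^\circ)\mid X]. \tag{6}$$

By Fact 1, $\|\mathbb E[g(X')\mid X]\|_\alpha\le2\|g\|_{c'\alpha}$ for any $c'>c$ and all large $\alpha$.

*Insertion.* The string $X''$ before insertion is a random subsequence of the uniform string $Y$. Apply (6) to $Y$, with $c$ slightly above $1-p_{\rm ins}$. For $f,g\ge0$,

$$\mathbb E[f(X'')g(Y)]\le2\,\mathbb E[\tilde f(Y^\circ)g(Y)]\le2\|f\|_{\alpha/(\alpha-1)}\,\|\mathbb E[g(Y)\mid Y^\circ]\|_\alpha .$$

Duality and Fact 1 for the reverse channel give $\|\mathbb E[g(Y)\mid X'']\|_\alpha\le2\|g\|_{c'\alpha}$ for any $c'>c$ and all large $\alpha$.

Fact 1 covers substitution directly, and stages of rate zero are omitted. All intermediate strings are uniform, so the three inequalities compose. □

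**Proof of Theorem 3(a).** The case $s=1$ is trivial. Otherwise fix $s'\in(s,1)$. We have $\kappa=o(\ln Q)$, so Theorem 2(a) gives a seed list with $\ell=TQ^{o(1)}$ and $\gamma=Q^{-o(1)}$. Lemma 2 applies with fixed $\alpha$ and $\beta=s'\alpha$, by Fact 1 in (M) and by Lemma 3 in (E). Hence $T\ge Q^{1-s'-o(1)}$. Let $s'\downarrow s$. □

### C.2 Upper bound

**Lemma 4.** *In (E), a sufficiently fine quantizer yields a law $R$ with $s(R)\ge s-\delta$ and the following properties. For fixed $d$, the empirical law of the header's groups of feature pairs converges in probability to $R^{\otimes d}$. The fraction of wrongly guessed labels converges in probability to $p=\arccos(\sqrt s)/\pi<1/2$.*

*Proof.* The number of kept symbols before a given input position is hypergeometric with variance $O(L)$. So is the number of non-inserted symbols before a given output position. Each block boundary is therefore displaced by $O(\sqrt L)$ in probability, while blocks have length of order $L^{2/3}$.

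It follows that an input block shares a fraction $1-p_{\rm del}+o(1)$ of its symbols with the corresponding output block, and a fraction $o(1)$ with any other. Condition on the deleted and inserted positions. By the central limit theorem, any fixed number of pairs of normalized sums converge jointly to independent standard Gaussian pairs, each with correlation

$$\frac{(1-2p_{\rm sub})(1-p_{\rm del})}{\sqrt{(1-p_{\rm del})/(1-p_{\rm ins})}}=\sqrt s .$$

The convergence is uniform in the choice of blocks, so Chebyshev's inequality gives both empirical limits. Let $R$ be the law of a quantized Gaussian pair. Its correlation tends to $\sqrt s$ as the quantizer is refined, so Fact 1 gives $s(R)\ge s-\delta$. □

In (M), the corresponding limits hold by the law of large numbers.

**Proof of Theorem 3(b).** Fix a response. By the empirical convergence above, its seed is listed with probability $1-o(1)$. For a small enough tolerance, type counting and (1) bound the size of every list by

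$$e^{n_0(1-s+3\delta)h}=Q^{1-s+O(\delta)}.$$

The list can be enumerated type by type. The detector reads at most $n\le Q^{o(1)}$ cells per entry.

The seed symbols are i.i.d., and their law converges to that of $\psi(\xi^d)$ under $R^{\otimes d}$. With probability $1-o(1)$, the seed is therefore a string of probability at most $e^{-n_0h(1-\delta/2)}=o(1/Q)$. So it is unused with probability $1-o(1)$.

Put $p'=(p+1/2)/2$. The true seed and message have metric below $p'n'$ with probability $1-o(1)$. Now draw $G$ uniformly. For a wrong seed, the mask is uniform and independent of the response. For the right seed and a message $m'\ne m$, the vector $(m\oplus m')G$ is uniform and independent of the labels and the text. Each wrong pair thus has a $\mathrm{Bin}(n',1/2)$ metric.

By Hoeffding's inequality, some wrong pair has metric at most $p'n'$ with probability at most

$$Q^{O(1)}\,2^r\,e^{-2(1/2-p')^2n'} .$$

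Since $n'\sim n$ and $\ln Q=o(n)$, this tends to zero for $r\le(1/2-p')^2n$.

By linearity, for fixed $G$ the probabilities of these error events do not depend on the embedded messages. Some fixed $G$ therefore achieves accuracy $1-o(1)$ for all message sequences. Letting $\delta\to0$ slowly completes the proof. □
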